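\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,cite}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\eps}{\varepsilon}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{rem}{Remark}

\begin{document}

\title{Fisher information and the minimal packet rate\\ for clockless actuation through long random delays}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask how fast control packets must be sent to stabilize, in mean square, a noise-free unstable linear plant through a network with a long transport delay $r$ and random jitter. The jitter is i.i.d., bounded, and has finite Fisher information $\I$. The controller is any causal one and receives acknowledgments. The actuator is event-driven: it may process the received packets in any way, but it has no clock. For every stabilizable single-input plant with a pole in the open right half-plane, we find the asymptotics of the largest admissible interval between packets as $r\to\infty$, including the constant. With one such pole $\lambda$ the answer is $(2\lambda+\sqrt\I)^2e^{-2\lambda r}/(2\lambda^3)$. For multi-input plants we find the exponent, and also the constant if a simple real pole dominates. Finally, for single-input plants and under further conditions on the jitter density, a zero-order hold that applies every packet on arrival is shown to be optimal up to a constant factor, whereas the usual hold that discards outdated packets needs an exponentially higher rate.
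\end{abstract}

\section{Introduction}
A predictor \cite{Artstein} compensates any known constant input delay, even with sampled data \cite{KK12}. Selivanov and Fridman \cite{SF} extended it to networks in which the actuator is event-driven and the delay consists of a large known part $r$ and an unknown jitter. They obtained sufficient LMI conditions, and observed that the jitter leaves a residual error that is amplified by $e^{Ar}$ and is tied to the sampling interval. This raises a question about the architecture rather than about one design. Can faster transmission make up for a given jitter, and if so, how fast must it be? We answer this question for independent random jitter and large $r$.

Several related limits are known. Delay margins of linear time-invariant controllers are bounded in \cite{MM,QZC}. For random delays, there are optimal controllers when the delay is shorter than the sampling period \cite{NBW}, and mean-square criteria for prescribed transmission and receiving rules \cite{Hosoe,LLS}. Limits that hold for all policies are known for the data rate \cite{NE} and for channels that carry information only by timing \cite{KFR}. In our problem the payload is unlimited, and the missing resource is the actuator's knowledge of time. Control with a prescribed noisy clock is studied in \cite{LC}; here the clock must be inferred from the packets. We know of no earlier result that determines the required packet rate over all controllers and all receiving rules.

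Let $h_*(r)$ be the largest spacing between packets that permits mean-square stabilization by some causal controller with acknowledgments and some clockless actuator. Assume that the jitter is bounded and that its density $f$ has finite Fisher information $\I=\int f'^2/f$. For a plant with one pole $\lambda$ in the open right half-plane we prove that
\begin{equation}\label{intro}
h_*(r)\sim\frac{(2\lambda+\sqrt\I)^2}{2\lambda^3}\,e^{-2\lambda r},\qquad r\to\infty,
\end{equation}
where $r$ is the smallest possible delay. The jitter enters only through $\I$. Its mean, variance and range play no further role. We obtain such an asymptotic equality for all exponentially unstable single-input plants, and for multi-input plants with a dominant simple real pole. For the remaining multi-input plants we determine the exponent.

We then compare two zero-order holds. It is customary to keep the updates in order, by assumption as in \cite{SF} or by discarding outdated packets \cite{PDG}. Consider the plant in \eqref{intro} and a density that behaves like $\mu^{\kappa-1}$, $\kappa>2$, at its lower edge. With discarding, the required rate is of order $e^{2(\kappa+1)\lambda r/3}$, whatever the controller. If every packet is simply applied when it arrives, a linear predictor without acknowledgments attains the optimal order $e^{2\lambda r}$. The results are illustrated on the inverted pendulum of \cite{SF}.

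The converse rests on one observation: a deformation of time preserves the order of arrivals, so a clockless actuator cannot detect it. We turn this into a closed-loop Cram\'er--Rao inequality, using integration by parts with respect to arrival times as in Carlen and Pardoux \cite{CP}. The matching policy counts arrivals to obtain a rough clock and improves it by a one-step score correction, a classical statistical device \cite{vdV}. The $H^2$ interpolation problem that results is akin to those in \cite{Elia,BMF}.

\section{Networked control with an event-driven actuator}\label{sec:model}
The plant is
\begin{equation}\label{plant}
\dot x(t)=Ax(t)+Bu(t),\qquad x\in\R^n,\quad u\in\R^m,\quad t\ge0,
\end{equation}
where $(A,B)$ is stabilizable and $\lambda_*=\max\operatorname{Re}\operatorname{spec}A>0$. Packet $k=0,1,\dots$ is issued at $\xi_k\ge0$ and arrives at $t_k$, where
\begin{equation}\label{net}
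t_k=\xi_k+r+\mu_k,\qquad \xi_{k+1}-\xi_k\ge h .
\end{equation}
Thus $1/h$ is the peak packet rate, and packets may overtake each other. The $\mu_k\in[0,\mu_M]$ are i.i.d.\ with density $f$ and distribution function $F$. Throughout we assume that
\begin{equation}\label{fisher}
F(y)>0\ \text{ for all }y>0,\qquad \sqrt f\in H^1(\R).
\end{equation}
The first condition says that $r$ is the minimal delay. The second says that the Fisher information is finite. We put
\[
\I=\int\frac{f'(\mu)^2}{f(\mu)}\,d\mu,\qquad \beta=\sqrt\I .
\]

Let $\F_t$ be generated by the labels and times of all arrivals up to time $t$, and by a random seed independent of the delays. A \emph{policy} has two parts.
\begin{itemize}
\item The \emph{controller} knows $x(0)$. Each $\xi_k$ is a stopping time of $(\F_t)$, and the content of packet $k$ is any $\F_{\xi_k}$-measurable message.
\item The \emph{actuator} applies $u=0$ before the first arrival. Afterwards $u(t)$ is any measurable function of the list of packets received up to $t$, in their order of arrival.
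\end{itemize}
A policy is \emph{stabilizing} if $\E\int_0^\infty(|x|^2+|u|^2)\,dt<\infty$ for every $x(0)$. Define
\[
h_*(r)=\sup\{h>0:\ \text{a stabilizing policy exists}\}.
\]

\begin{rem}
The controller can reconstruct the whole past of $x$, so every causal state feedback is included. So are periodic sampling, and event-triggering with a sampling period or waiting time $h$. The actuator may read time stamps, store predicted inputs, count arrivals, and resequence or discard packets. A constant delay in the controller's information is added to $r$.
\end{rem}

\begin{rem}
The absence of a clock is essential. An actuator with an exact synchronized clock could release every packet at age $r+\mu_M$ and so remove the jitter.
\end{rem}

We write $|z|_Q^2=z^TQz$ and $A+\beta$ for $A+\beta I$. For a function of time, $\|\cdot\|$ is the $L^2(\R)$ norm, and functions on $(0,\infty)$ are extended by zero. For a random variable, $\|\cdot\|_p$ is the $L^p(\PP)$ norm. The relation $\asymp$ means that the ratio stays between positive constants; for functions of $r$ this is required for large $r$ only. Constants $c,C>0$ may change from line to line.

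\section{Packet rate with arbitrary actuators}\label{sec:main}
Let $(A_+,B_+)$ be the part of \eqref{plant} with eigenvalues in the open right half-plane. It is controllable. For $0<L\le\infty$ and a smooth compactly supported input $c$ define
\begin{equation}\label{T}
(\T_Lc)(t)=\int_0^Le^{-(A_++\beta)\sigma}B_+\dot c(t+\sigma)\,d\sigma,\qquad t\in\R .
\end{equation}
Integration by parts extends $\T_L$ to $L^2(\R)$, with norm bounded uniformly in $L$. This operator measures how sensitive the effect of $c$ is to a timing error that appears at time $t$ and fades at rate $\beta$. For $Q\ge0$ define the matrix $V_L(Q)\ge0$ by
\begin{equation}\label{V}
|z|^2_{V_L(Q)}=\inf\Bigl\{\|Q^{1/2}\T_Lc\|^2:\ c\in L^2(0,\infty),\ \int_0^\infty e^{-A_+t}B_+c(t)\,dt=z\Bigr\}.
\end{equation}
Write $V=V_\infty$, and for a square matrix $Z$ put
\begin{equation}\label{rho}
\rho(Z)=\inf\{\rho>0:\ Z^TV(Q)Z\le\rho Q\ \text{ for some }Q>0\}.
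\end{equation}
Clearly $\rho(tZ)=t^2\rho(Z)$ and $\rho(Z)\le\|V(I)\|\,\|Z\|^2$.

\begin{lem}[Converse]\label{lem:conv}
There is a function $\Gamma$, depending only on $f$, with $\sup_{h\le1}h\Gamma(h)<\infty$ and $\limsup_{h\to0}h\Gamma(h)\le1$, for which the following holds. Let $h\le1$ and $0<L\le r/2-\mu_M$, and suppose that a stabilizing policy exists. If
\begin{equation}\label{cert}
e^{A_+^Tr}V_L(Q)e^{A_+r}\ge\gamma Q\quad\text{for some }Q\ge0,\ Q\ne0,
\end{equation}
then $\gamma\le(1+e^{-\beta L})^2\,\Gamma(h)$.
\end{lem}
See Appendix~\ref{app:conv} for the proof.

\begin{lem}[Attainability]\label{lem:ach}
Let $r_j\to\infty$ and $\sqrt{h_j}\,e^{A_+r_j}\to Z$, where $\rho(Z)<1$. Then for all large $j$ there is a stabilizing policy for $r=r_j$ with $\xi_k=kh_j$.
\end{lem}
See Appendix~\ref{app:ach} for the proof.

\begin{thm}[Any number of inputs]\label{th:all}
For every eigenvalue $\lambda$ of $A$ with $\operatorname{Re}\lambda=\lambda_*$,
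\[
\limsup_{r\to\infty}h_*(r)e^{2\lambda_*r}\le\frac{(2\lambda_*+\sqrt\I)^2}{2\lambda_*|\lambda|^2}.
\]
Moreover, $h_*(r)\ge c\|e^{Ar}\|^{-2}$ for large $r$. In particular, $r^{-1}\ln h_*(r)\to-2\lambda_*$.
\end{thm}
{\em Proof.} Let $p^TA_+=\lambda p^T$, $p\ne0$, and define $Q$ by $|z|_Q=|p^Tz|$. For $c$ admissible in \eqref{V}, let $\hat v$ be the Laplace transform of $p^TB_+c$, so that $\hat v(\lambda)=p^Tz$. The Fourier transform of $p^T\T_Lc$ has modulus at least $(1-e^{-\beta L})|\Theta(i\omega)|$, where $\Theta(s)=s\hat v(s)/(s+\bar\lambda+\beta)$. The function $\Theta$ is the Laplace transform of an element of $L^2(0,\infty)$, whose squared norm is at least $2\lambda_*|\Theta(\lambda)|^2$ by the Cauchy--Schwarz inequality. Hence \eqref{cert} holds with
\begin{equation}\label{gam}
\gamma=(1-e^{-\beta L})^2\frac{2\lambda_*|\lambda|^2}{(2\lambda_*+\beta)^2}\,e^{2\lambda_*r}.
\end{equation}
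Take $L=r/2-\mu_M$. A policy admissible for some $h$ is admissible for every smaller $h$, so Lemma~\ref{lem:conv} gives first $h_*(r)\to0$ and then the upper bound.

If $h=c\|e^{A_+r}\|^{-2}$ with $c\|V(I)\|<1$, then every limit point $Z$ of $\sqrt he^{A_+r}$ has $\rho(Z)<1$. Lemma~\ref{lem:ach}, applied along subsequences, gives the lower bound, since $\|e^{A_+r}\|\asymp\|e^{Ar}\|$.\hfill$\square$

\medskip
For a single input the two lemmas match, and \eqref{rho} becomes an explicit finite-dimensional problem. Let $P=\int_0^\infty e^{-A_+t}B_+B_+^Te^{-A_+^Tt}dt$. For $Q\ne0$ let $O_Q$ be a stable real rational function, without zeros in the open right half-plane, such that
\[
|O_Q(i\omega)|=|\omega|\;\bigl|(A_++\beta+i\omega)^{-1}B_+\bigr|_Q,\qquad\omega\in\R,
\]
where the seminorm is extended to complex vectors in the Hermitian way.

\begin{lem}\label{lem:V}
\begin{enumerate}
\item[(a)] $\rho(Z)$ is the largest $\gamma$ such that $Z^TV(Q)Z\ge\gamma Q$ for some $Q\ge0$, $Q\neq0$.
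\item[(b)] If $m=1$, then $V(Q)=O_Q(A_+)^TP^{-1}O_Q(A_+)>0$ for $Q\ne0$, and $V_L(Q)\ge(1-o(1))V(Q)$ as $L\to\infty$, uniformly in $Q$.
\item[(c)] If $m=1$, then $\rho$ is continuous and $\rho(Z)\asymp\|Z\|^2$.
\end{enumerate}
\end{lem}
See Appendix~\ref{app:V} for the proof.

\begin{thm}[Single input]\label{th:one}
If $m=1$, then
\[
\lim_{r\to\infty}h_*(r)\,\rho(e^{A_+r})=1 .
\]
Periodic transmission attains this limit.
\end{thm}
{\em Proof.} By Lemma~\ref{lem:V}, \eqref{cert} holds with $L=r/2-\mu_M$ and $\gamma=(1-o(1))\rho(e^{A_+r})\to\infty$. By Lemma~\ref{lem:conv} the upper limit is at most $1$. Now fix $\theta\in(0,1)$ and let $h=\theta/\rho(e^{A_+r})$. By Lemma~\ref{lem:V}(c), the matrices $\sqrt he^{A_+r}$ are bounded and all their limit points have $\rho=\theta$. By Lemma~\ref{lem:ach}, this $h$ is admissible for large $r$.\hfill$\square$

\medskip
Suppose next that $\lambda=\lambda_*$ is a simple eigenvalue and that all others have smaller real parts. Let $p$ and $v$ be the corresponding left and right eigenvectors of $A_+$, with $p^Tv=1$. Let $\mathcal N$ be the subspace that is reachable in $(A_+,B_+)$ by inputs in $\ker(p^TB_+)$. Denote by $\lambda,\lambda_2,\dots,\lambda_d$ the eigenvalues of $A_+$ on the quotient by $\mathcal N$, with multiplicity. For $m=1$ these are all the poles in the open right half-plane.

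\begin{thm}[Dominant simple real pole]\label{th:real}
In this situation, for any $m$,
\begin{equation}\label{closed}
\lim_{r\to\infty}h_*(r)e^{2\lambda r}=\frac{(2\lambda+\sqrt\I)^2}{2\lambda^3}\prod_{j=2}^d\Bigl|\frac{\lambda-\lambda_j}{\lambda+\bar\lambda_j}\Bigr|^2 .
\end{equation}
\end{thm}
{\em Proof.} We have $e^{-\lambda r}e^{A_+r}\to vp^T$. Take $Q=pp^T$ in Lemma~\ref{lem:V}(a), and $Q=pp^T+\delta I$ with $\delta\to0$ in \eqref{rho}. This shows that $\rho_0=\rho(vp^T)$ equals $|v|^2_{V(pp^T)}$. By Lemma~\ref{lem:ach}, the lower limit in \eqref{closed} is at least $1/\rho_0$.

The quotient by $\mathcal N$ is a controllable plant with the single input $p^TB_+u$. It has the same $\rho_0$, because inputs in $\ker(p^TB_+)$ cost nothing when $Q=pp^T$ and can correct any error in $\mathcal N$. A policy that stabilizes \eqref{plant} also stabilizes the quotient. By Theorem~\ref{th:one} and the continuity of $\rho$, the upper limit is at most $1/\rho_0$.

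It remains to compute $\rho_0$ for the quotient, where $O_Q(s)=s/(s+\lambda+\beta)$. By Lemma~\ref{lem:V}(b), $\rho_0=\lambda^2(2\lambda+\beta)^{-2}v^TP^{-1}v$. The last factor is the least energy of an input whose Laplace transform equals $1$ at $\lambda$ and vanishes at $\lambda_2,\dots,\lambda_d$ with multiplicity. Dividing by the Blaschke product with these zeros gives $v^TP^{-1}v=2\lambda\prod_j|\lambda+\bar\lambda_j|^2/|\lambda-\lambda_j|^2$.\hfill$\square$

\begin{rem}
The converse allows adaptive sending times, and the optimal policy sends periodically. In Theorems~\ref{th:one} and~\ref{th:real}, therefore, event-triggering cannot lower the peak rate to leading order. No claim is made about the average rate.
\end{rem}

\section{Packet rate with zero-order holds}\label{sec:hold}
The policy of Lemma~\ref{lem:ach} uses acknowledgments and long messages. Now let packet $k$ carry only a value $u_k\in\R^m$. The \emph{plain hold} applies the value that arrived last. The \emph{discarding hold} applies $u_{\nu(t)}$, where $\nu(t)=\max\{k:t_k\le t\}$. Define $h_{\rm pl}(r)$ and $h_{\rm dis}(r)$ as $h_*(r)$, with the actuator fixed and the controller arbitrary.

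\begin{thm}[Cost of discarding]\label{th:hold}
Let $m=1$, or let the eigenvalues of $A$ with real part $\lambda_*$ be semisimple.
\begin{enumerate}
\item[(a)] If $\E e^{-\lambda\mu_0}\ne0$ for all eigenvalues $\lambda$ of $A$ with $\operatorname{Re}\lambda\ge0$, then
\[
h_{\rm pl}(r)\asymp h_*(r)\asymp\|e^{Ar}\|^{-2}.
\]
\item[(b)] If $f(\mu)\ge c\mu^{\kappa-1}$ and $|f'(\mu)|\le C\mu^{\kappa-2}$ for small $\mu>0$, where $\kappa>2$, then
\[
h_{\rm dis}(r)\asymp\|e^{Ar}\|^{-2(\kappa+1)/3}.
\]
\end{enumerate}
Both orders are attained by the linear predictor \eqref{pred}, which uses only samples of the state.
\end{thm}
See Appendix~\ref{app:hold} for the proof. The condition in (a) always holds for real eigenvalues.

To define the predictor, remove the Hurwitz part of the plant, so that $(A,B)$ is controllable. Let $\xi_k=kh$, $N=\lceil1/h\rceil$ and $\Delta=Nh$. For $kh\ge\mu_M$, the probability that packet $k$ is being applied at time $kh+r+y$ does not depend on $k$. Call it $\pi_h(y)$. Fix a nonzero $\chi\in C_c^\infty(0,1)$ with $\chi\ge0$, and put
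\begin{gather*}
B_h=\frac1h\int e^{-Ay}\pi_h(y)\,dy\,B,\qquad
P_h=h\sum_k\chi(kh)e^{-Akh}B_hB_h^Te^{-A^Tkh},\\
K_k=-\chi(kh)B_h^Te^{-A^Tkh}P_h^{-1}.
\end{gather*}
Send zeros in the blocks $i<i_0=\lceil\mu_M\rceil$. For $i\ge i_0$ and $0\le k<N$ send
\begin{equation}\label{pred}
u_{iN+k}=K_kz_i,\qquad
z_i=e^{Ar}\Bigl[x(i\Delta)+\sum_{l<iN}\int_{i\Delta}^\infty e^{A(i\Delta-t)}B\,\pi_h(t-lh-r)u_l\,dt\Bigr].
\end{equation}

\begin{rem}
For the plain hold, $\pi_h/h\to f$, so the network acts on average as a distributed delay. Such averaging is known for fast periodic delays \cite{MVN}. Here all $1/h$ packets per unit time contribute to the average. The discarding hold uses only the fastest packets, and these form a vanishing fraction of the total.
\end{rem}

\section{Example: inverted pendulum on a cart}
The pendulum in \cite{SF} has one input and the poles $0,0,\pm\lambda$, where $\lambda=\sqrt{10/3}$. Keep the jitter bound $\mu_M=0.01$\,s used there, and take
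\[
f(\mu)=30\mu^2(\mu_M-\mu)^2/\mu_M^5,\qquad 0\le\mu\le\mu_M .
\]
Then $\I=40/\mu_M^2$ and $\kappa=3$. Theorems~\ref{th:real} and~\ref{th:hold} give Table~\ref{tab}. Every transport delay can be compensated at a sufficiently high rate. Discarding outdated packets multiplies the required rate by a factor of order $e^{1.22r}$. These formulas describe long delays, for which $h\ll\mu_M$. They are not estimates for the delays of a few tenths of a second treated in \cite{SF}.

\begin{table}[h]
\centering
\begin{tabular}{l|c|c}
Actuator & Largest $h$ & Delay gained per rate doubling\\ \hline
Best event-driven & $\sim3.3\cdot10^4\,e^{-2\lambda r}$ & $0.19$\,s\\
Plain hold & $\asymp e^{-2\lambda r}$ & $0.19$\,s\\
Discarding hold & $\asymp e^{-8\lambda r/3}$ & $0.14$\,s
\end{tabular}
\caption{Limits as $r\to\infty$. The last column is an average over many doublings.}\label{tab}
\end{table}

\section{Conclusions}
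With independent bounded jitter of finite Fisher information, a clockless actuator can stabilize a linear plant through any transport delay, at a packet rate with exponent $2\lambda_*$. For single-input plants, and for plants with a dominant simple real pole, we found the leading term of this rate. It depends on the jitter only through its Fisher information. Under the conditions of Theorem~\ref{th:hold}, the plain hold loses at most a constant factor, and discarding outdated packets loses an exponential one. Correlated delays, densities with infinite Fisher information, and the constant for general multi-input plants are not covered.

\begin{thebibliography}{99}\small
\bibitem{Artstein} Z. Artstein, ``Linear systems with delayed controls: a reduction,'' \emph{IEEE Trans. Autom. Control}, vol.~27, 1982.
\bibitem{KK12} I. Karafyllis and M. Krstic, ``Nonlinear stabilization under sampled and delayed measurements, and with inputs subject to delay and zero-order hold,'' \emph{IEEE Trans. Autom. Control}, vol.~57, 2012.
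\bibitem{SF} A. Selivanov and E. Fridman, ``Predictor-based networked control under uncertain transmission delays,'' \emph{Automatica}, vol.~70, 2016.
\bibitem{MM} R. H. Middleton and D. E. Miller, ``On the achievable delay margin using LTI control for unstable plants,'' \emph{IEEE Trans. Autom. Control}, vol.~52, 2007.
\bibitem{QZC} T. Qi, J. Zhu, and J. Chen, ``Fundamental limits on uncertain delays: when is a delay system stabilizable by LTI controllers?'' \emph{IEEE Trans. Autom. Control}, vol.~62, 2017.
\bibitem{NBW} J. Nilsson, B. Bernhardsson, and B. Wittenmark, ``Stochastic analysis and control of real-time systems with random time delays,'' \emph{Automatica}, vol.~34, 1998.
\bibitem{Hosoe} Y. Hosoe, ``Stochastic aperiodic control of networked systems with i.i.d.\ time-varying communication delays,'' arXiv:2203.03207.
\bibitem{LLS} J. Lu, J. Li, and W. Su, ``Mean-square stability of linear systems over channels with random transmission delays,'' arXiv:2204.13083.
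\bibitem{NE} G. N. Nair and R. J. Evans, ``Stabilizability of stochastic linear systems with finite feedback data rates,'' \emph{SIAM J. Control Optim.}, vol.~43, 2004.
\bibitem{KFR} M. J. Khojasteh, M. Franceschetti, and G. Ranade, ``Stabilizing a linear system using phone calls: when time is information,'' arXiv:1804.00351.
\bibitem{LC} A. Lamperski and N. J. Cowan, ``Optimal control with noisy time,'' arXiv:1401.0202.
\bibitem{PDG} I. Pan, S. Das, and A. Gupta, ``Handling packet dropouts and random delays for unstable delayed processes in NCS by optimal tuning of PI$^\lambda$D$^\mu$ controllers with evolutionary algorithms,'' arXiv:1202.5674.
\bibitem{CP} E. A. Carlen and \'E. Pardoux, ``Differential calculus and integration by parts on Poisson space,'' in \emph{Stochastics, Algebra and Analysis in Classical and Quantum Dynamics}, Kluwer, 1990.
\bibitem{vdV} A. W. van der Vaart, \emph{Asymptotic Statistics}, Cambridge University Press, 1998.
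\bibitem{Elia} N. Elia, ``Remote stabilization over fading channels,'' \emph{Syst. Control Lett.}, vol.~54, 2005.
\bibitem{BMF} J. H. Braslavsky, R. H. Middleton, and J. S. Freudenberg, ``Feedback stabilization over signal-to-noise ratio constrained channels,'' \emph{IEEE Trans. Autom. Control}, vol.~52, 2007.
\bibitem{MVN} W. Michiels, V. Van Assche, and S.-I. Niculescu, ``Stabilization of time-delay systems with a controlled time-varying delay and applications,'' \emph{IEEE Trans. Autom. Control}, vol.~50, 2005.
\bibitem{LN} B. Lemmens and R. Nussbaum, \emph{Nonlinear Perron--Frobenius Theory}, Cambridge University Press, 2012.
\bibitem{BLM} S. Boucheron, G. Lugosi, and P. Massart, \emph{Concentration Inequalities}, Oxford University Press, 2013.
\end{thebibliography}

\appendix
\section{Proof of Lemma~\ref{lem:conv}}\label{app:conv}
Here $(A,B)$ stands for $(A_+,B_+)$, and we may assume $\gamma>0$. Note that $\mu_k$ has no influence on the history up to time $\xi_k+r$.

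\smallskip\noindent\emph{Step 1: the score of a time deformation.}
For $g\in H^1(\R)$ put $y_k=\xi_k+r$, $f_k(t)=f(t-y_k)$ and
\[
S_k(g)=-\frac{(gf_k)'(t_k)}{f_k(t_k)}=-g'(t_k)-g(t_k)\frac{f'}{f}(\mu_k).
\]
For deterministic $g$ and $\xi_k$ this variable has mean zero and second moment
\begin{equation}\label{mom}
\int\bigl(g'(t)\phi(t-y_k)+2g(t)\phi'(t-y_k)\bigr)^2dt,\qquad\phi=\sqrt f .
\end{equation}
Let $\Gamma(h)$ be the least constant such that
\begin{equation}\label{Gamma}
\sum_k\E S_k(g)^2\le\Gamma(h)\bigl(\|g'\|^2+\beta^2\|g\|^2\bigr)=\Gamma(h)\|g'+\beta g\|^2
\end{equation}
for all deterministic $g$ and all deterministic $h$-separated sequences $(y_k)$. Every $\chi\in H^1(\R)$ satisfies
\begin{equation}\label{samp}
h\sum_k\chi(y_k)^2\le\|\chi\|^2+2h\|\chi\|\|\chi'\|.
\end{equation}
Apply this to $\phi$ in the first term of \eqref{mom} and to $g$ in the second. For any $\phi\in H^1$ and $h\le1$, it follows that $h$ times the sum of the integrals \eqref{mom} is at most $C\|\phi\|_{H^1}^2\|g\|_{H^1}^2$. For $\phi\in C_c^1$, uniform continuity and $\int\phi\phi'=0$ bound the same quantity by
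\[
\|\phi\|^2\|g'\|^2+4\|\phi'\|^2\|g\|^2+o(1)\|g\|_{H^1}^2,\qquad h\to0.
\]
Approximating $\sqrt f$ in $H^1$ by such functions gives both stated properties of $\Gamma$.

\smallskip\noindent\emph{Step 2: adapted deformations.}
Let $\mathcal H_s=\F_{s-2\mu_M}$. Call $a(s)=b\,\alpha(s)$ \emph{elementary} if $\alpha\in C_c^\infty(s_0,s_0+\mu_M)$ and $b$ is bounded and $\mathcal H_{s_0}$-measurable. Let $\mathcal A\subset L^2(\Omega\times\R)$ be the closed span of the elementary processes. The orthogonal projection of a process $q$ onto $\mathcal A$ is $\E[q(s)|\mathcal H_s]$ for almost every $s$. Put
\begin{equation}\label{g}
g_a(t)=\int_0^Le^{-\beta\sigma}a(t-\sigma)\,d\sigma,\qquad\text{so that}\quad g_a'+\beta g_a=a-e^{-\beta L}a(\cdot-L),
\end{equation}
and let $\mathcal Sa=\sum_kS_k(g_a)$. The time $\xi_k$ and the restriction of $g_a$ to the support of $f_k$ depend only on the seed and $\mu_0,\dots,\mu_{k-1}$. Hence the $S_k(g_a)$ are martingale differences, and \eqref{Gamma} gives
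\[
\E\,\mathcal Sa=0,\qquad\E(\mathcal Sa)^2\le\Gamma_L\,\E\|a\|^2,\qquad\Gamma_L=(1+e^{-\beta L})^2\Gamma(h).
\]
Let $\D:L^2(\Omega)\to\mathcal A$ be the adjoint of $\mathcal S$, applied to vectors componentwise. It annihilates constants, and
\begin{equation}\label{bessel}
\E\int|(\D X)(s)|_Q^2\,ds\le\Gamma_L\,\E|X|_Q^2 .
\end{equation}
If $a$ vanishes after time $t-L-2\mu_M$, then $\mathcal Sa$ is $\mathcal H_t$-measurable. Therefore
\begin{equation}\label{local}
(\D X)(s)=\bigl(\D\,\E[X|\mathcal H_t]\bigr)(s)\quad\text{for almost every }s<t-L-2\mu_M .
\end{equation}

\smallskip\noindent\emph{Step 3: no policy can react earlier than $r$.}
Let $a=b\alpha$ be elementary. Then $g=g_\alpha$ is supported in $(s_0,s_0+r)$. Let $\varphi$ be a smooth matrix function with compact support in $(-\infty,s_0+r)$. We claim that
\begin{equation}\label{stein}
\E\Bigl[\mathcal Sa\int\varphi u\,dt\Bigr]=\E\Bigl[b\int(\varphi g)'u\,dt\Bigr].
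\end{equation}

Condition on $\F_{s_0}$. Only the finitely many packets issued by time $s_0$ can arrive before $s_0+r$, and their contents are now fixed. Those still in transit have independent arrival times, with densities proportional to $f_k1_{(s_0,\infty)}$. They can arrive in finitely many orders, so $\int\varphi u$ is a bounded function of the arrival times.

Replace each $t_k$ by $\vartheta_\epsilon(t_k)$, where $\vartheta_\epsilon(t)=t+\epsilon g(t)$. For small $\epsilon$ the order is preserved, so $u$ becomes $u\circ\vartheta_\epsilon^{-1}$ before time $s_0+r$. Thus $\int\varphi u$ becomes $\int(\varphi\circ\vartheta_\epsilon)\vartheta_\epsilon'u$, whose derivative at $\epsilon=0$ is $\int(\varphi g)'u$. On the other hand $f\in W^{1,1}(\R)$, so the density of $\vartheta_\epsilon(t_k)$ is differentiable in $L^1$ at $\epsilon=0$, with logarithmic derivative $S_k(g)$. Differentiating the conditional expectation in these two ways, multiplying by $b$ and averaging proves \eqref{stein}.

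Define $c_s(t)=(\D u(t))(s)$, which lies in $L^2(\Omega\times\R^2)$. By \eqref{g}, $\int(\varphi g)'u\,dt=\int\alpha(s)\Lambda_s(\varphi)\,ds$, where
\[
\Lambda_s(\varphi)=(\varphi u)(s)-e^{-\beta L}(\varphi u)(s+L)+\int_s^{s+L}e^{-\beta(t-s)}(\varphi'-\beta\varphi)u\,dt .
\]
Use \eqref{stein} for a countable $C^1$-dense family of test functions. Almost surely, for almost every $s$, we obtain $\int\varphi c_s\,dt=\E[\Lambda_s(\varphi)|\mathcal H_s]$ for all $\varphi$ supported in $(-\infty,s+r)$. In particular, $c_s$ vanishes on $(-\infty,s)$ and on $(s+L,s+r)$.

Put $q=\T_Lu$ and $\bar q(s)=\E[q(s)|\mathcal H_s]$. If $\varphi(t)=e^{-A(t-s)}B$ on $[s,s+L]$, then $\Lambda_s(\varphi)=-q(s)$. Hence
\begin{equation}\label{early}
\int_{-\infty}^{s+r}e^{-A(t-s)}Bc_s(t)\,dt=-\bar q(s).
\end{equation}

\smallskip\noindent\emph{Step 4: the late reaction is expensive.}
Since $x\in L^2$ almost surely, $\int_0^\infty e^{-At}Bu\,dt=-x(0)$. Applying $\D$ gives $\int e^{-At}Bc_s(t)\,dt=0$. By \eqref{early}, the function $c_s^+(t)=c_s(s+r+t)1_{t>0}$ is therefore admissible in \eqref{V} with $z=e^{Ar}\bar q(s)$.

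The function $(\T_Lc_s^+)(t-s-r)$ vanishes for $t<s+r-L$. For larger $t$ we have $t>s+L+2\mu_M$, and \eqref{local} gives
\[
(\T_Lc_s^+)(t-s-r)=(\T_Lc_s)(t)=(\D q(t))(s)=(\D\bar q(t))(s).
\]
Let $\mathcal E=\E\int_\R|\bar q|_Q^2\,dt$, which is finite. By \eqref{bessel}, \eqref{V} and \eqref{cert},
\[
\Gamma_L\,\mathcal E\ge\E\iint|(\D\bar q(t))(s)|_Q^2\,dt\,ds\ge\E\int|e^{Ar}\bar q(s)|^2_{V_L(Q)}\,ds\ge\gamma\,\mathcal E .
\]
Finally, $u=0$ before time $r$, so $\E u(r+\cdot)$ is admissible in \eqref{V} with $z=-e^{Ar}x(0)$. Thus $\mathcal E\ge\|Q^{1/2}\T_L\E u\|^2\ge\gamma|x(0)|_Q^2$, which is positive for a suitable $x(0)$. Hence $\gamma\le\Gamma_L$.\hfill$\square$

\section{Proof of Lemma~\ref{lem:ach}}\label{app:ach}
We omit the index $j$ and note that $h\to0$. The Hurwitz part of the state is square integrable whenever $u$ is. So assume that $A=\operatorname{diag}(A_+,A_0)$, where $A_0$ has imaginary spectrum, and that $(A,B)$ is controllable. Extend $Z$ by zero, so that $\sqrt he^{Ar}\to Z$. In this appendix $\T_L$ is defined with $(A,B)$.

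\smallskip\noindent\emph{Step 1: a steering kernel.}
Choose $Q_+>0$ that satisfies the inequality in \eqref{rho} with some $\rho<1$. Take nearly optimal inputs in \eqref{V} for the basis vectors as the columns of a kernel. The cost matrix of this kernel is close to $V(Q_+)$, because the points of least norm in parallel closed affine subspaces depend linearly on $z$.

The map $c\mapsto(c,\int e^{-A_0t}B_0c\,dt)$ on $C_c^\infty(0,\infty)$ has dense range in $L^2\times\R^{\dim A_0}$, since $p^Te^{-A_0t}B_0\in L^2(0,\infty)$ only for $p=0$. Small errors in the steering constraints can be removed by controllability. We thus obtain an $m\times n$ kernel $K\in C_c^\infty(0,\ell)$ with
\begin{equation}\label{steer}
\int e^{-At}BK(t)\,dt=-I
\end{equation}
and $Z^T(\int G_\infty^TQG_\infty\,dt)Z<Q$. Here $G_L=\T_LK$, and $Q=\operatorname{diag}(Q_+,\delta_0I)$ with $\delta_0>0$ small.

As $L\to\infty$, $G_L\to G_\infty$ in $L^2$. Hence there are $\delta>0$ and $\theta<1$ such that, with $R_1=r+2\delta$,
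\begin{equation}\label{contr}
h\,e^{A^TR_1}\Bigl(\int G_L^TQG_L\,dt\Bigr)e^{AR_1}\le\theta^2Q
\end{equation}
for all large $L$ and $j$. The kernels $G_L$ are smooth, supported in $(-L,\ell)$, and bounded in $L^1$ and $H^3$ uniformly in $L$.

\smallskip\noindent\emph{Step 2: a clock made from the arrivals.}
Let $M=\mu_M+1\le L$, and define
\[
\tau(t)=h\,\#\{k:t_k\le t\}+r+\E\mu_0,\qquad\eps(t)=\tau(t)-t,\qquad\hat t_k=\tau(t_k).
\]
Then $|\eps(t)|\le M$ for $t\ge r$, and $\eps(t)$ depends only on the $\mu_k$ with $kh+r\in(t-\mu_M,t]$. For $s,t\ge r+\mu_M$ we have $\E\eps(t)=O(h)$, and the moment bounds for sums of independent indicators give
\begin{equation}\label{eps}
\|\eps(t)\|_4\le C\sqrt h,\qquad\|\eps(t)-\eps(s)\|_2\le Ch^{3/4}\quad\text{if }|t-s|\le\sqrt h .
\end{equation}
These bounds also hold conditionally on any one $\mu_k$, which affects $\eps$ by at most $h$.

Choose $\psi\in C_c^\infty(\R)$ close to $f'/f$ in $L^2(f\,d\mu)$, with $\E\psi(\mu_0)=0$ and $\E\psi'(\mu_0)=-\beta^2$. This is possible because $\E\psi'=-\E[\psi f'/f]$, so both are continuous linear constraints satisfied by $f'/f$. Put
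\[
\zeta(s)=h\sum_{k:\ 0\le\hat t_k-s\le L}e^{-\beta(\hat t_k-s)}\psi(\hat t_k-kh-r),\qquad dW=d\eps+(\beta\eps+\zeta)\,ds .
\]
The process $\zeta$ is bounded and is determined by the order of arrivals.

\emph{Claim.} Given $\eta>0$ and a sufficiently large $L$, one can choose $\psi$ so that, for small $h$,
\begin{equation}\label{iso}
\Bigl\|\int a\,dW\Bigr\|_2\le\sqrt h\,\bigl(\|a\|+\eta\|a\|_{H^3}\bigr)
\end{equation}
for every deterministic smooth $a$ supported in a subinterval of $[r+3M,\infty)$ of length $\ell+L$.

It suffices to treat scalar $a$ with $\|a\|_{H^3}=1$. Let $g=g_a$ as in \eqref{g}. We have
\[
\int a\,dW=\int(\beta a-a')\eps\,dt+h\sum_kg(\hat t_k)\psi(\mu_k+\eps(t_k)).
\]
Using \eqref{g} and $-\int g''\eps\,dt=h\sum_kg'(t_k)$, write this as $J_1+J_2+J_3+J_4$, where
\begin{align*}
J_1&=-h\sum_kS_k(g),\qquad J_2=e^{-\beta L}\int(\beta a-a')(t-L)\,\eps(t)\,dt,\\
J_3&=h\sum_kg(t_k)\,(\psi-f'/f)(\mu_k),\\
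J_4&=h\sum_k\bigl[g(t_k+\eps(t_k))\psi(\mu_k+\eps(t_k))-g(t_k)\psi(\mu_k)\bigr]+\beta^2\int g\eps\,dt .
\end{align*}
By \eqref{Gamma}, $\|J_1\|_2\le(1+e^{-\beta L}+o(1))\sqrt h\|a\|$. By \eqref{eps}, $\|J_2\|_2\le Ce^{-\beta L}\sqrt{(\ell+L)h}$. By \eqref{samp}, $\operatorname{Var}J_3\le Ch\,\E(\psi-f'/f)^2$. These constants $C$ do not depend on $L$ or $\psi$, but the $O(\cdot)$ terms below may. Since $h\sum_kg(kh+r+\mu)=\int g+O(h)$ and $\psi-f'/f$ has mean zero, $\E J_3=O(h)$.

It remains to show that $\|J_4\|_2=O(h^{3/4})$. Only $O(1/h)$ indices $k$ contribute. Let $b(t,\mu)=g'(t)\psi(\mu)+g(t)\psi'(\mu)$, so that $\E b(t,\mu_0)=-\beta^2g(t)$. By Taylor's formula and \eqref{eps},
\[
J_4=h\sum_kb(t_k,\mu_k)\eps(t_k)+\beta^2\int g\eps\,dt+O(h)\quad\text{in }L^2(\PP).
\]
Cover the support of $g$ by $O(h^{-1/2})$ disjoint cells $U_i=[s_i,s_i+\sqrt h)$. Replacing $\eps$ by $\eps(s_i)$ on $U_i$ costs $O(h^{3/4})$ by \eqref{eps}, and leaves $\sum_i\eps(s_i)X_i$, where
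\[
X_i=h\sum_kb(t_k,\mu_k)1_{U_i}(t_k)+\beta^2\int_{U_i}g\,dt .
\]
Comparing sums with integrals for fixed $\mu$ gives $\E X_i=O(h)$. The summands of $X_i$ are independent and of size $O(h)$, with total variance $O(h^{3/2})$. Hence $\|X_i\|_4=O(h^{3/4})$, and
\[
\Bigl\|\sum_i\eps(s_i)X_i\Bigr\|_2\le\sum_i\|\eps(s_i)\|_4\|X_i\|_4=O(h^{3/4}).
\]
This proves the claim.

\smallskip\noindent\emph{Step 3: the policy.}
Put $H=\ell+2L+3M$ and $R_2=H+L+M$, and let $r>R_2$. Packet $k$ carries its label, $x(0)$, and the history of arrivals up to time $kh$. Call a time $t$ \emph{good} if a packet with $kh\ge\tau(t)-R_1$ has arrived by then. The actuator applies
\[
u(t)=w(\tau(t))\ \text{ at good times},\qquad u(t)=0\ \text{ otherwise}.
\]
The smooth plan $w$ vanishes for $t\le2r$ and is given by
\begin{gather}
w(t)=K(t-2r)e^{2Ar}x(0)+\sum_{i=1}^2\int K(t-R_i-s)e^{AR_i}d_i(s)\,ds,\label{plan}\\
q=\T_Lw,\qquad d_1=B(u-w)+\Bigl(\frac d{dt}-A\Bigr)(q\eps)+q\zeta,\qquad d_2=-q\zeta .\notag
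\end{gather}
Here $d_1$ is a measure, with atoms at the arrival times. The actuator can detect the part $d_2$ by itself, and corrects it after the fixed lag $R_2$. Only $d_1$ waits for the controller.

At time $s$, both $d_1$ and $d_2$ involve $w$ only up to time $s+L$, and only the $\mu_k$ with $kh+r\le s+L+M$. So \eqref{plan} defines $w$ by the method of steps, and by induction
\begin{equation}\label{indep}
w(t)\ \text{depends only on the }\mu_k\text{ with }kh+r\le t-H .
\end{equation}
To compute $w(\tau)$ one needs $x(0)$, the history up to time $\tau-R_1$, and the order of the packets with $\hat t_k\le\tau$. The actuator has these data at good times. The policy is therefore admissible.

\smallskip\noindent\emph{Step 4: stability.}
If $t\ge r+M+\delta$ is not good, then either $\eps(t)>\delta$ or no packet with $kh\ge t-r-\delta$ has arrived. By \eqref{eps} and \eqref{fisher}, the probability of this is at most
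\[
Ch^2\delta^{-4}+(1-F(\delta/2))^{\delta/(2h)-1}=O(h^2).
\]
Let $\varrho=u-w-\dot w\eps$. Taylor's formula, \eqref{eps} and \eqref{indep} give
\begin{equation}\label{rem}
\E|\varrho(t)|^2\le Ch^2\,\E\|w\|^2_{H^3(t-M,t+M)} .
\end{equation}
Since $\dot q=(A+\beta)q-B\dot w+e^{-(A+\beta)L}B\dot w(\cdot+L)$, we have the identity
\begin{equation}\label{d1}
d_1=q\dot W+B\varrho+e^{-(A+\beta)L}B\dot w(\cdot+L)\,\eps .
\end{equation}

For finite $T$ let $X^2=\E\int_{-\infty}^T|q|_Q^2\,dt$ and $Y^2=\E\|w\|^2_{H^3(-\infty,T)}$. Both are finite, and $\E\|q\|^2_{H^3(-\infty,T-L)}\le CY^2$. The function $q$ satisfies \eqref{plan} with $G_L$ in place of $K$. We bound the contribution of each term to $X$, using $\|e^{AR_1}\|\le Ch^{-1/2}$.

The term $q\dot W$ contributes $\int a_t\,dW$ to $Q^{1/2}q(t)$, where
\[
a_t(s)=Q^{1/2}G_L(t-R_1-s)e^{AR_1}q(s).
\]
This function is supported in an interval $[s_0,s_0+\ell+L]$, and vanishes unless $s_0\ge r+3M$. By \eqref{indep}, it depends only on the $\mu_k$ with $kh+r\le s_0-3M$. On that interval $dW$ depends only on the $\mu_k$ with $kh+r\ge s_0-2M$. So \eqref{iso} applies conditionally on $a_t$. Integrating over $t\le T$ and using \eqref{contr} bounds this contribution by $\theta X+C\eta Y$.

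By \eqref{rem} and Young's inequality, $B\varrho$ contributes $O(\sqrt h)Y$. By \eqref{eps} and \eqref{indep}, the last term of \eqref{d1} contributes at most $C\|e^{-(A+\beta)L}\|Y$. For $d_2$, the identity $\int a\zeta=\int a\,dW-\int(\beta a-a')\eps$ gives $\|\int a\zeta\|_2=O(\sqrt h)\|a\|_{H^3}$. The same conditioning applies, and $R_2$ does not depend on $j$, so $d_2$ contributes $O(\sqrt h)Y$.

The same estimates, with $K,\dots,K'''$ in place of $G_L$ and a constant in place of $\theta$, bound $Y$. Thus, for large $L$ and then large $j$,
\[
X\le c_0+\theta X+C\eta Y,\qquad Y\le c_0+CX+C\eta Y .
\]
Here $C$ does not depend on $\eta$, $L$, $j$ or $T$, and $c_0$ does not depend on $T$. For small $\eta$ these inequalities bound $Y$ uniformly in $T$. Hence $\E\|w\|_{H^3}^2<\infty$ and $\E\|u\|^2<\infty$.

Finally, $\tilde x=x+q\eps$ satisfies $\dot{\tilde x}=A\tilde x+Bw+d_1+d_2$ with $\tilde x(0)=x(0)$. By \eqref{steer} and \eqref{plan}, the effects of $x(0)$ and of each $d_i(s)$ are cancelled within time $2r+\ell$. The processes $\eps$ and $\zeta$, and the variation of $\eps$ on unit intervals, have deterministic bounds. So for large $t$, $|x(t)|$ is at most a constant times the $H^3$ norm of $w$ on a window of fixed length around $t$. Hence $\E\|x\|^2<\infty$.\hfill$\square$

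\section{Proof of Lemma~\ref{lem:V}}\label{app:V}
(a) We use a standard nonlinear Perron--Frobenius argument \cite{LN}. The map $\Phi(Q)=Z^TV(Q)Z$ is monotone and homogeneous, hence continuous on $Q>0$. Each form $z^T\Phi(Q)z$ is an infimum of linear functions of $Q$, hence upper semicontinuous on $Q\ge0$.

For $\delta>0$, normalize $\Phi(Q)+\delta I$ to have trace one. This maps the set $\{\operatorname{tr}Q=1,\ Q\ge\delta I/\operatorname{tr}(\Phi(I)+\delta I)\}$ into itself. Brouwer's theorem gives $\Phi(Q_\delta)+\delta I=\rho_\delta Q_\delta$, and $\rho_\delta\ge\rho(Z)$ by \eqref{rho}. A limit point $Q$ of $Q_\delta$ as $\delta\to0$ satisfies $\Phi(Q)\ge\rho(Z)Q$.

Conversely, let $\Phi(Q)\ge\gamma Q$ with $Q\ne0$, and let $\Phi(Q')\le\rho'Q'$ with $Q'>0$. For the least $t$ with $Q\le tQ'$ we obtain $\gamma Q\le t\rho'Q'$, so $\gamma\le\rho'$.

(b) Let $\mathbf H$ be the Hardy space of Laplace transforms of $L^2(0,\infty)$, with the norm of the latter. The constraint in \eqref{V} is $\hat c(A_+)B_+=z$. Since the data are real, the cost is $\|\Psi_{Q,L}\hat c\|_{\mathbf H}^2$, where
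\[
\Psi_{Q,L}(s)=sQ^{1/2}(A_++\beta+s)^{-1}\bigl(I-e^{-(A_++\beta+s)L}\bigr)B_+ .
\]
By controllability, $\Psi=\Psi_{Q,\infty}$ is not identically zero if $Q\ne0$. For $L=\infty$ the cost is $\|O_Q\hat c\|^2_{\mathbf H}$. The function $O_Q$ is outer, so $O_Q\mathbf H$ is dense in $\mathbf H$ and $O_Q(A_+)$ is invertible. The least value of $\|\Theta\|_{\mathbf H}^2$ subject to $\Theta(A_+)B_+=y$ is $y^TP^{-1}y$. Taking $y=O_Q(A_+)z$ gives the formula for $V(Q)$.

We next show that
\begin{equation}\label{cont}
Q_j\to Q\ne0,\quad L_j\to\infty\quad\Longrightarrow\quad V_{L_j}(Q_j)\to V(Q),
\end{equation}
where $L_j=\infty$ is allowed. The functions $\Psi_j=\Psi_{Q_j,L_j}$ tend to $\Psi$ uniformly in the closed right half-plane. Fixing $c$ in \eqref{V} therefore bounds the upper limit of $|z|^2_{V_{L_j}(Q_j)}$ by $|z|^2_{V(Q)}$.

For the lower limit take nearly optimal $c_j$. The functions $\Psi_j\hat c_j$ are bounded in $\mathbf H$, and $\Psi$ has isolated zeros. By the maximum principle, the $\hat c_j$ are locally bounded in the open half-plane. Along a subsequence they converge locally uniformly to an analytic $\hat c$ with $\hat c(A_+)B_+=z$ and $\|\Psi\hat c\|_{\mathbf H}\le\liminf\|\Psi_j\hat c_j\|_{\mathbf H}$. The rational vector $\Psi/O_Q$ has norm one on the imaginary axis. Its norm is thus at least $1/2$ outside a compact subset of the open half-plane. Hence $O_Q\hat c\in\mathbf H$, and
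\[
\|\Psi\hat c\|_{\mathbf H}^2=\|O_Q\hat c\|_{\mathbf H}^2\ge|z|_{V(Q)}^2 .
\]
This proves \eqref{cont}. The uniform bound in (b) follows by compactness of $\{Q\ge0:\operatorname{tr}Q=1\}$.

(c) Compactness and \eqref{cont} give $V(Q)\ge c(\operatorname{tr}Q)I$. Taking $Q=Z^TZ$ in (a) yields $\rho(Z)\ge c\|Z\|^2$. Upper semicontinuity of $\rho$ is clear from \eqref{rho}.

For lower semicontinuity let $Z_j\to Z\ne0$, take $Q$ from (a), and set $Q_j=Z_j^TV(Q)Z_j$. Then $Q_j$ converges to a matrix that dominates $\rho(Z)Q$. By \eqref{cont} and $V(Q)>0$, we have $V(Q_j)\ge(\rho(Z)-o(1))V(Q)$. Hence $Z_j^TV(Q_j)Z_j\ge(\rho(Z)-o(1))Q_j$, and (a) gives $\liminf\rho(Z_j)\ge\rho(Z)$.\hfill$\square$

\section{Proof of Theorem~\ref{th:hold}}\label{app:hold}
Let $\sigma_k=\min_{j>k}t_j$ be the time at which packet $k$ becomes outdated, and let $Y_k=\sigma_k-\xi_k-r$.

\smallskip\noindent\emph{I. Upper bounds.}
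By \eqref{gam} or Lemma~\ref{lem:V}, condition \eqref{cert} holds for large $r$ with $L=r/2-\mu_M$ and $\gamma\ge c\|e^{Ar}\|^2$. Lemma~\ref{lem:conv} gives $h_{\rm pl}\le h_*\le C\|e^{Ar}\|^{-2}$. For (b) it suffices to show that, for the discarding hold, Appendix~\ref{app:conv} remains valid with $\Gamma_L=Ch^{-3/(\kappa+1)}$.

Replace $S_k$ by the censored score
\[
\tilde S_k(g)=S_k(g)\ \text{ if }t_k<\sigma_k,\qquad
\tilde S_k(g)=\frac{g(\sigma_k)f_k(\sigma_k)}{\int_{\sigma_k}^\infty f_k\,dt}\ \text{ otherwise}.
\]
The second value is the average of $S_k(g)$ over $t_k>\sigma_k$. Given $\F_{s_0}$ and the other arrival times, the input before $s_0+r$ is the same for all $t_k>\sigma_k$. So \eqref{stein} is unchanged. Also, $\tilde S_k(g)$ is known at time $\min(t_k,\sigma_k)$, and vanishes unless this time lies in the support of $g$. So \eqref{local} is unchanged.

Let $g=g_a$. Each $\tilde S_k$ has mean zero in $\mu_k$ when the other delays are fixed. Let $k<j$. If $\xi_j\ge\xi_k+\mu_M$, then $\tilde S_k$ does not depend on $\mu_j$. Otherwise $\tilde S_j$ does not depend on $\mu_k$, because $r>2\mu_M$ and $a$ is adapted to $\F_{s-2\mu_M}$. Which case occurs depends on neither delay. Hence the $\tilde S_k$ are orthogonal, and it remains to add their second moments.

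Fix $\bar y>0$ such that $F(\bar y)\le1/2$ and the bounds on $f$ hold in $(0,\bar y]$. Let $\omega_k(\mu)$ be the value of $S_k(g)^2f(\mu_k)$ at $\mu_k=\mu$. If $Y_k\le\bar y$, the second moment of $\tilde S_k$ in $\mu_k$ is at most $2\int_0^{Y_k}\omega_k$, by the Cauchy--Schwarz inequality and the zero mean of $S_k$. In all cases it is at most $\int\omega_k$. Thus
\[
\E\tilde S_k^2\le2\,\E\int\omega_k(\mu)\,1\{Y_k>\min(\mu,\bar y)\}\,d\mu .
\]

Consider the packets issued in the block $[i\mu_M,(i+1)\mu_M)$. They arrive in $U=[i\mu_M+r,(i+2)\mu_M+r]$. Given $\F_{i\mu_M+r}$, their sending times and $g|_U$ are fixed, and their delays are i.i.d. For $y\le\bar y/2$ the assumptions on $f$ give
\[
\int_y^{2y}\omega_k\,d\mu\le Cy^{\kappa-2}\|g\|^2_{H^1(U)},\qquad\int\omega_k\,d\mu\le C\|g\|^2_{H^1(U)} .
\]
For $y\le\bar y$, cut the block into at most $C/y$ pieces of length at most $y/2$. A packet with $l$ successors in its piece has $Y_k>y$ with conditional probability at most $(1-F(y/2))^l$. These probabilities add up to at most $1/F(y/2)\le Cy^{-\kappa}$ per piece. Over the block they add up to at most $C\min(h^{-1},y^{-\kappa-1})$. Since $\kappa>2$,
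\[
\sum_{y=2^{-l}\bar y,\ l\ge0}y^{\kappa-2}\min(h^{-1},y^{-\kappa-1})\le Ch^{-3/(\kappa+1)} .
\]
Adding the blocks gives $\sum_k\E\tilde S_k(g_a)^2\le Ch^{-3/(\kappa+1)}\E\|a\|^2$, as required.

\smallskip\noindent\emph{II. Lower bounds.}
The packets with $kh<\mu_M$ carry zeros, so we may suppose that zeros were sent at all negative multiples of $h$ as well. For both holds, $\pi_h$ is supported in $[0,2\mu_M+1]$. For the plain hold,
\[
\frac{\pi_h(y)}h=\int_0^\infty f(y-hv)\prod_{j\ne0}\bigl(1-\PP(jh+\mu_j\in(y-hv,y])\bigr)\,dv .
\]
The product is at most $e^{2-v}$, and it tends to $e^{-v}$ because $f$ is continuous. Hence $B_h\to\E e^{-A\mu_0}B$.

For the discarding hold, let $Y_k'=kh-h\nu(kh+r)$. Each of the events $Y_k>y$ and $Y_k'>y$ forces at least $y/(2h)-1$ specified delays to exceed $y/2$. Both variables are at most $\mu_M+1$, so
\begin{equation}\label{tails}
\PP(Y_k>y)+\PP(Y_k'>y)\le C\exp(-cy^{\kappa+1}/h).
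\end{equation}
Since $\int\pi_h=h$ and $\pi_h(y)\le\PP(Y_k>y)$, we obtain $B_h\to B$.

In both cases the limiting pair is controllable, so $P_h^{-1}$ is bounded for small $h$. Thus $\|K_k\|\le C$, $\|K_k-K_{k-1}\|\le Ch$, and $h\sum_ke^{-Akh}B_hK_k=-I$. Let $\bar u(t)=\sum_k\pi_h(t-kh-r)u_k$. Substitution into \eqref{pred} gives, for $i\ge i_0$,
\[
z_{i+1}=e^{Ar}d_i,\qquad d_i=\int_{i\Delta}^{(i+1)\Delta}e^{A((i+1)\Delta-t)}B\,(u-\bar u)\,dt .
\]
The vector $d_i$ involves only the values and delays of packets with $|kh+r-i\Delta|\le C$. For large $r$ these values are fixed before any of these packets can arrive. Conditionally on the values, $d_i$ has mean zero. Let $\bar z_i$ be the largest $|z_j|$ over the boundedly many blocks involved.

We use the Efron--Stein inequality \cite[Theorem~3.1]{BLM} in the following form. If $X$ is a square-integrable function of independent variables and $X^{(k)}$ does not depend on the $k$th one, then $\operatorname{Var}X\le\sum_k\E|X-X^{(k)}|^2$. Take $X=d_i$, and let $X^{(k)}$ be its value when the arrival of packet $k$ is deleted. There are $O(1/h)$ nonzero terms.

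For the plain hold, the deletion changes $u$ by at most $C\bar z_i$, and only until the next arrival. This gap exceeds $y$ with probability at most $e^{2-y/h}$. Each term is thus at most $Ch^2\bar z_i^2$.

For the discarding hold, the deletion matters only if $\mu_k<Y_k$. It then changes $u$ by at most $CY_k'\bar z_i$, for a time at most $Y_k$. The variables $\mu_k$, $Y_k$ and $Y_k'$ are independent. By \eqref{tails} and $F(y)\le Cy^\kappa$, each term is at most
\[
C\bar z_i^2\,\E[Y_k'^2]\,\E[Y_k^2F(Y_k)]\le Ch^{(\kappa+4)/(\kappa+1)}\bar z_i^2 .
\]

Consequently $\E|d_i|^2\le Ch^\alpha\E\bar z_i^2$, where $\alpha=1$ for the plain hold and $\alpha=3/(\kappa+1)$ for the discarding hold. For every $T$ this gives
\[
\sum_{i=i_0}^T\E|z_i|^2\le|z_{i_0}|^2+Ch^\alpha\|e^{Ar}\|^2\sum_{i=i_0}^T\E|z_i|^2 ,
\]
with $C$ independent of $r$ and $h$. If $Ch^\alpha\|e^{Ar}\|^2<1$, the series converges. By \eqref{pred}, $x$ and $u$ on each block are bounded in terms of a fixed number of the $z_j$, so the policy is stabilizing.\hfill$\square$

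\end{document}
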